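\documentclass[12pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:\,}}{\mbox{\,$\blacksquare$}\par}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\allowdisplaybreaks

\begin{document}

\title{Timely Updates in Energy Harvesting Multihop Networks with Erasures: The Logarithmic Price of Half-Duplex Relaying}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A line network of $M$ hops is studied, in which an energy harvesting source reports to a destination through energy harvesting half-duplex relays. Every transmission takes a fixed time $d$ and succeeds independently with probability $p\in(0,1)$. Energy arrivals are Poisson, batteries are infinite, and a central controller learns the outcome of each transmission when it ends. For fixed $d$, $p$ and any fixed positive harvesting rate, the minimum long term average {\it age of information} is shown to be $\frac{d}{p}\big(M+\frac{3\sqrt3}{4\pi}\ln M\big)+O(1)$. The logarithmic term disappears if either the erasures or the half-duplex constraint are removed. It is multiplied by $K$ if nodes within $K$ hops cannot transmit together, for fixed $K$. The lower bound holds for every causal policy, slotted or not, even with unlimited energy. It is met, up to the additive constant, by a policy that samples {\it uniformly}, forwards {\it just in time}, and discards an update when a newer one catches up with it. Discarding is necessary: with one-update buffers, a policy that never overwrites an unforwarded update loses at least order $\sqrt M$.
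\end{abstract}

\section{Introduction}

Remote monitoring systems often reach their users over long chains of simple wireless relays. The quality of such a system depends on how old the user's latest measurement is, which is captured by the {\it age of information} (AoI) \cite{kaul}. On a long chain, the AoI cannot be smaller than the mean time that a lone update needs to cross it. A lone update has the channel to itself, however, whereas keeping the destination current requires many updates to be on their way at once. In this paper, we determine how much their mutual interference must cost.

Multihop AoI is well understood when all links can operate together. Reference \cite{bedewy} shows that preemptive last-generated first-served policies are optimal for exponential service times. On a line of preemptive memoryless servers, each hop simply adds its mean service time to the age \cite{yates-line}. Related additive formulas hold for erasure links \cite{ayan}, and for version age with a rate-constrained source and acknowledgments \cite{delfani}. Less is known under interference. References \cite{talak,tripathi} find the best stationary randomized schedule, whose age on a half-duplex line is about twice the mean crossing time. Reference \cite{tripathi} also proposes adaptive heuristics and evaluates them numerically. Bounds for all-to-all updating appear in \cite{farazi}, and a two-hop system with a resource constraint is optimized in \cite{gu}.

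A second line of work concerns transmitters that harvest their energy. With an infinite battery, a best effort uniform policy is optimal on a single error-free hop \cite{wu}, and single hops with erasures are treated in \cite{feng}. Our starting point is the work of Arafa and Ulukus \cite{arafa} on two error-free hops with a half-duplex relay and fixed service times. They show that updates should be spread uniformly, that they should be forwarded {\it just in time}, and that the source and the relay should act as one {\it combined node}. They remark that this solution extends to more relays, and they leave noisy channels outside their scope.

In this paper, we find how far these principles carry on a line of $M$ identical erasure links. We keep the Poisson energy arrivals, infinite batteries and central controller of \cite{arafa}, and let the controller observe each outcome when the transmission ends. For a fixed service time $d$, success probability $p\in(0,1)$ and positive harvesting rate, we prove that the minimum AoI is
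\begin{align}
\frac{d}{p}\left(M+\frac{3\sqrt3}{4\pi}\ln M\right)+O(1).
\end{align}
The first term is the mean crossing time. The second arises because erasures let newer updates catch up with older ones, and a relay must stop forwarding in order to hear the newer update. We show that no causal policy can avoid this cost, and that a simple policy pays only a constant more. Uniform sampling and just-in-time forwarding thus remain optimal up to a constant. The combined node does not: it loses a term linear in $M$. We are not aware of an earlier lower bound for this model whose excess over $Md/p$ grows with $M$.

We note that several of our tools are classical. Following a piece of information along the line is in the spirit of \cite{yates-line}. Coalescing random walks and their construction from shared coins are standard \cite{arratia}. So is the correspondence between three walkers on a line and one walker in a $60^\circ$ wedge \cite{fisher,redner}, from which the constant $3\sqrt3/(4\pi)$ comes. The best effort handling of empty batteries follows \cite{wu,arafa}. Our contribution is to relate the optimal age to the number of times an update is overtaken, and to estimate this number up to a constant, both for a specific policy and against an arbitrary controller.

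\section{System Model and Problem Formulation}

The nodes are $0,1,\dots,M$, with $M\geq2$. Node $0$ is the source, node $M$ is the destination, and the others are relays. Node $m<M$ may start a transmission to node $m+1$ at any real time. The transmission lasts $d$ time units, cannot be interrupted, and consumes one energy unit. Energy units arrive at the nodes according to independent Poisson processes of rate $\lambda>0$, and are kept in infinite batteries.

Let $K\geq1$ be a fixed integer. The {\it interference constraints} are that
\begin{align} \label{eq_int}
\text{two transmissions by nodes $m,m'$ with $|m-m'|\leq K$ do not overlap in time.}
\end{align}
One may start at the instant the other ends. For $K=1$, these are the usual half-duplex constraints. Each transmission succeeds with probability $p\in(0,1)$, independently of the energy arrivals, of the other outcomes, and of the decisions made before it ends. We write $q\triangleq1-p$. A central controller observes the energy arrivals and the outcomes of completed transmissions. A {\it policy} is any causal, possibly randomized, rule by which it starts transmissions. Taking $M=2$, $K=1$ and $p=1$ would give the online model of \cite{arafa} with equal service times.

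A source transmission carries a measurement stamped with the transmission's start time. A relay stores and sends only the freshest update it has received. This does not affect the minimum age, since replacing a transmitted update by a fresher one cannot increase the age at any node. All nodes hold the stamp $0$ at time $0$. Let $u(t)$ be the stamp held by the destination, and let $a(t)\triangleq t-u(t)$ be the AoI. The problem is to characterize
\begin{align} \label{opt_main}
\rho_M\triangleq\inf_{\text{policies}}\ \limsup_{T\to\infty}\frac1T\E[A_T],\qquad A_T\triangleq\int_0^Ta(t)\,dt.
\end{align}
Our main result is the following.

\begin{theorem} \label{thm_main}
Let $\kappa\triangleq\frac{3\sqrt3}{4\pi}\approx0.4135$. There is a constant $C$, depending only on $p$, $K$ and $\lambda d$, such that for all $M\geq2$,
\begin{align}
\left|\rho_M-\frac dp\left(M+K\kappa\ln M\right)\right|\leq Cd.
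\end{align}
\end{theorem}

From now on we measure time in units of $d$, so that $d=1$. The symbols $C$ and $c$ denote positive constants that may change from line to line. They depend only on $p$ and $K$ in Section~\ref{sec_lb}, and also on $\lambda$ in Section~\ref{sec_ub}. They never depend on $M$ or on the competing policy.

It is convenient to compute the area $A_T$ along the axis of time stamps. For $s>0$, let $F_s\triangleq\inf\{t:u(t)\geq s\}-s$ be the time from $s$ until the destination holds a measurement taken at $s$ or later. Since $a(t)$ is the length of the set $\{s\in(0,t]:u(t)<s\}$, Fubini's theorem gives
\begin{align} \label{eq_area}
A_T=\int_0^T\min\{F_s,T-s\}\,ds.
\end{align}
The two halves of Theorem~\ref{thm_main} are Theorems~\ref{thm_lb} and \ref{thm_ub} below.

\section{The Lower Bound} \label{sec_lb}

\subsection{Solution Building Block: Three Walkers} \label{sec_walk}

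Consider three walkers on the integers. In every step, each moves forward by one with probability $p$, independently of the others. Let $x_t$ be the gap between the leading and the middle walker, and $y_t$ the gap between the middle and the last. The increments of $(x_t,y_t)$ are $(\xi^0-\xi^1,\xi^1-\xi^2)$, where the $\xi^k$ are independent Bernoulli$(p)$ variables. We call $(x_t,y_t)$ the {\it gap chain}.

Start the chain at $(x,y)$, and let $\tau$ be the first time at which a gap is zero. The two gaps cannot close in the same step. Define
\begin{align}
H_n(x,y)&\triangleq\P(x_\tau=0,\ \tau\leq n),\qquad H\triangleq H_\infty,\\
\phi(x,y)&\triangleq\frac3\pi\arctan\frac{\sqrt3\,y}{2x+y}. \label{eq_phi}
\end{align}
Thus $H$ is the probability that the middle walker catches the leader before being caught itself. The next lemma is proved in Appendix~\ref{app_walk}.

\begin{lemma} \label{lem_walk}
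For all integers $x,y,n\geq1$,
\begin{align}
\E[\tau]&\leq\frac{xy}{pq}, \label{eq_tau}\\
|H(x,y)-\phi(x,y)|&\leq\frac{Cy}{x^2+xy+y^2}, \label{eq_H}\\
H_n(x,y)&\leq\frac{Cy(n+y^2)}{x^3}. \label{eq_Hn}
\end{align}
\end{lemma}

Since $\arctan z\leq z$ for $z\geq0$, it follows from (\ref{eq_H}) that
\begin{align} \label{eq_Hup}
H(x,y)\leq\frac{2\kappa y}{x}+\frac{Cy}{x^2}.
\end{align}

Observe that the lemma suggests the form of Theorem~\ref{thm_main}. If updates moved as independent walkers, the $j$th update behind a given one would catch it, before being caught itself, with probability about $2\kappa/j$. Only about $\sqrt M$ updates are close enough to do so within $M$ hops, which gives about $\kappa\ln M$ overtakings. A controller, however, can hold updates back to keep them apart. We show next that this saves at most a constant.

\subsection{Multihop Network: Fronts and Idle Times}

In this subsection we drop the energy constraints, fix an arbitrary policy, and set $n\triangleq M-1$.

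For $t\geq s>0$, the {\it front} $s$ is located at $X_s(t)$, the furthest node that holds a stamp of at least $s$ at time $t$. The source always qualifies, so $X_s(s)=0$. Fronts are ordered: $X_s(t)\geq X_{s'}(t)$ for $s<s'\leq t$. Consider a transmission that starts at a time $t\geq s$ with $X_s(t)<M$. We say that
\begin{itemize}
\item it {\it serves} front $s$ if its sender is $X_s(t)$;
\item it {\it blocks} front $s$ if its sender is one of the $K$ nodes preceding $X_s(t)$.
\end{itemize}
A front advances, by one node, exactly when a successful transmission that serves it ends. In particular, front $s$ cannot reach the destination by time $s+n$. A front is {\it idle} when it has not reached the destination and no transmission serving it is in progress. Let $I_s(v)\leq v$ be the idle time of front $s$ during $[s,s+v]$.

Choose a sequence $T_\nu\to\infty$ along which $\E[A_T]/T$ tends to its lower limit, and along which the limits
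\begin{align}
w(v)\triangleq\lim_{\nu\to\infty}\frac1{T_\nu}\int_0^{T_\nu}\E[I_s(v)]\,ds,\qquad v=0,1,\dots,n,
\end{align}
exist. The next lemma shows that idle time adds to the age, and that blocking forces idle time.

\begin{lemma} \label{lem_idle}
We have
\begin{align} \label{eq_w}
\liminf_{T\to\infty}\frac1T\E[A_T]\geq\frac Mp+w(n).
\end{align}
Moreover, for $0\leq v\leq n$, the expected number of successful transmissions that block front $s$ and lie within $[s+v,s+n]$ is at most $p\,\E[I_s(n)-I_s(v)]$.
\end{lemma}

\begin{Proof}
The outcomes of the transmissions that serve front $s$, extended by independent coins if necessary, are i.i.d. Let $B_s$ be the number of them needed for $M$ successes. Its law does not depend on $s$, and its mean is $M/p$. We have $F_s\geq B_s+I_s(n)$, and hence for every $\Lambda>n$,
\begin{align}
\min\{F_s,\Lambda\}\geq\min\{B_s,\Lambda-n\}+I_s(n).
\end{align}
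By (\ref{eq_area}), $A_T\geq\int_0^{T-\Lambda}\min\{F_s,\Lambda\}\,ds$. Taking expectations, and letting first $T=T_\nu\to\infty$ and then $\Lambda\to\infty$, gives (\ref{eq_w}).

During a blocking transmission, node $X_s$ cannot transmit by (\ref{eq_int}), so the front is idle and does not move. Two blocking transmissions cannot overlap, because their senders would be within $K$ of each other. The number of blocking transmissions within $[s+v,s+n]$ is therefore at most $I_s(n)-I_s(v)$. Whether a transmission belongs to this set is known at its start, and it then succeeds with probability $p$.
\end{Proof}

Now take integers $1\leq j<j'\leq v\leq n$, and consider the three fronts $s$, $s+j$ and $s+j'$. Let $t^*$ be the first time at which two of them, both having started, occupy the same node. We define the {\it overtaking event} $\mathcal O_s(j,j',v)$ by the following conditions:
\begin{enumerate}
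\item $X_s(s+j)\geq K$ and $t^*\leq s+v$;
\item at time $t^*$, fronts $s$ and $s+j$ share a node, and front $s+j'$ is strictly behind them or has not started.
\end{enumerate}

\begin{lemma} \label{lem_over}
On $\mathcal O_s(j,j',v)$, there are at least $K$ successful transmissions within $[s+j,s+v]$ that block front $s$ and carry stamps in $[s+j,s+j')$. One of them overwrites an update that its receiver has not forwarded.
\end{lemma}

\begin{Proof}
The gap $X_s-X_{s+j}$ is at least $K$ at time $s+j$, and first vanishes at $t^*$. Hence, for each $g\in\{1,\dots,K\}$, it falls from $g$ to $g-1$ at some time up to $t^*$. This happens at the end of a successful transmission serving front $s+j$. The gap cannot decrease while that transmission is in progress, so it was between $1$ and $g$ at the start. The transmission therefore blocks front $s$.

Its stamp is at least $s+j$. If the stamp were at least $s+j'$, then fronts $s+j$ and $s+j'$ would share a node at its end, which is excluded up to and including time $t^*$. Finally, for $g=1$ the receiver is the relay $X_s$. It held a stamp in $[s,s+j)$ that the next node had not received.
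\end{Proof}

The key step is that a policy with little idle time cannot prevent overtakings. Define
\begin{align}
\bar P(j,j',v)\triangleq\liminf_{\nu\to\infty}\frac1{T_\nu}\int_0^{T_\nu}\P\big(\mathcal O_s(j,j',v)\big)\,ds.
\end{align}
The following lemma is proved in Appendix~\ref{app_couple}.

\begin{lemma} \label{lem_couple}
For all integers with $1\leq j<j'\leq2j$, $2j'\leq v\leq n$ and $\Delta\geq2$,
\begin{align}
\bar P(j,j',v)\geq\phi(j,j'-j)-C\left(\frac{\Delta+\sqrt j}{j}+\frac{j(j'-j)}{v}\right)-\frac{6w(v)}{\Delta}.
\end{align}
\end{lemma}

We now add this estimate over many scales. If the last term is large at some scale, the policy has already paid more in idle time than it could have saved.

\begin{theorem} \label{thm_lb}
Even without energy constraints, every policy satisfies
\begin{align}
\liminf_{T\to\infty}\frac1T\E[A_T]\geq\frac1p\left(M+K\kappa\ln M\right)-C.
\end{align}
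\end{theorem}

\begin{Proof}
Let $i^*\triangleq\lfloor n^{1/8}\rfloor$ and $v_i\triangleq\min\{i^9,n\}$. For $6\leq i\leq i^*$, apply Lemma~\ref{lem_couple} with
\begin{align}
j=i^4,\qquad j'=(i+1)^4,\qquad v=v_i,\qquad \Delta=\lceil i^{5/2}\rceil.
\end{align}
Its conditions hold because $(7/6)^4<2$ and $4i^4\leq i^8\leq v_i$. Since $4i^3\leq j'-j\leq Ci^3$, we have $\phi(j,j'-j)\geq\phi(i,4)\geq8\kappa/i-C/i^2$, and $j(j'-j)/v_i\leq C(i^{-2}+i^7/n)$. Writing $\bar P_i$ for the corresponding value of $\bar P$, we get
\begin{align} \label{eq_Pi}
\bar P_i\geq\frac{8\kappa}{i}-\frac{C}{i^{3/2}}-\frac{Ci^7}{n}-\frac{6w(v_i)}{i^{5/2}}.
\end{align}

Let $k$ be the largest $i\in\{6,\dots,i^*\}$ with $w(v_i)>i$, and let $k=2$ if there is none. In either case $w(v_k)\geq k-2$, and $w(v_i)\leq i$ whenever $k^3\leq i\leq i^*$.

For these indices $i$, the transmissions given by Lemma~\ref{lem_over} carry stamps in disjoint intervals, so they are all distinct. They lie within $[s+v_k,s+n]$, because $i^4\geq k^{12}\geq v_k$. Averaging the second part of Lemma~\ref{lem_idle} over $s$ and using (\ref{eq_Pi}) gives
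\begin{align}
p\,\big(w(n)-w(v_k)\big)\geq K\sum_{i=k^3}^{i^*}\bar P_i\geq K\kappa\ln n-24K\kappa\ln k-C.
\end{align}
Here we used $\sum_{i\leq i^*}i^7\leq n$ and $\sum_{i=k^3}^{i^*}1/i\geq\frac18\ln n-3\ln k$. The latter also holds when the sum is empty. Therefore
\begin{align}
w(n)\geq\frac{K\kappa}{p}\ln n+\left(k-\frac{24K\kappa}{p}\ln k\right)-C.
\end{align}
The term in parentheses is bounded below uniformly in $k$. Since $n\geq M/2$, the result follows from (\ref{eq_w}).
\end{Proof}

We note that energy plays no role in this proof, so offline knowledge of the energy arrivals cannot help either. In the two-hop optimal policy of \cite{arafa}, every update that reaches the relay is forwarded. The next corollary shows that this property is expensive on a long line with one-update buffers.

\begin{corollary} \label{cor_sqrt}
Suppose that, almost surely, no relay ever overwrites an update that it has not forwarded. Then, for $M\geq C$, we have $\liminf_{T\to\infty}\E[A_T]/T\geq M/p+c\sqrt M$.
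\end{corollary}

\begin{Proof}
By Lemma~\ref{lem_over}, all overtaking events have probability zero. Apply Lemma~\ref{lem_couple} with $j=\lceil\epsilon\sqrt n\rceil$, $j'=2j$, $v=n$ and $\Delta=\lceil\epsilon j\rceil$. We have $\phi(j,j)=1/2$. For a small constant $\epsilon$ and all large $n$, the middle term is at most $1/4$. Hence $w(n)\geq\Delta/24$, and (\ref{eq_w}) completes the proof.
\end{Proof}

\section{The Online Policy} \label{sec_ub}

In this section we restore the energy constraints and give a policy that meets the lower bound. The controller keeps track of numbered {\it packets}. To transmit a packet, the node at which it is located sends the freshest update it has.

\begin{definition}[Best Effort Uniform Update Policy with Discarding] \label{def_policy}
Let $L\triangleq\lceil\frac4p\max\{K,1/\lambda\}\rceil$. At each time $t=0,1,2,\dots$, do the following:
\begin{enumerate}
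\item If $t=kL$ for an integer $k$, create packet $k$ at the source.
\item Examine the packets from the newest to the oldest. Discard a packet if a newer one that has just been kept is at the same node or at one of the $K$ preceding nodes. Otherwise, keep it.
\item Transmit every kept packet. It advances one node on success, and leaves on reaching the destination. If the sender's battery is empty, the sender stays silent, and the controller decides the packet's move by tossing a coin of bias $p$.
\end{enumerate}
\end{definition}

Kept packets are more than $K$ nodes apart, so (\ref{eq_int}) holds. No packet ever waits: it is sent in every slot until it is delivered or discarded. The motion of the packets does not depend on the energy arrivals. If packet $k$ has never met an empty battery, then its node holds a stamp of at least $kL$.

A packet is affected only by newer packets, and these are never ahead of it. We may therefore analyze the packets on the infinite line $\{0,1,2,\dots\}$ without changing their motion up to their arrival at node $M$. Let $\omega(m,t)$ be i.i.d.\ Bernoulli$(p)$ variables giving the outcome at node $m$ in the slot $(t,t+1)$.

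The {\it representative} of packet $k$ is initially packet $k$ itself. When the representative is discarded, the kept packet that caused this becomes the new representative. We call this a {\it handover}. Let $D_k$ be the time from $kL$ until the representative first arrives at node $M$. The variables $D_k$ are identically distributed, so we study packet $0$.

Let $Z(t)$ be the position of its representative after step 2 at time $t$. Let $N(t)$ be the number of handovers up to and including time $t$, and let
\begin{align}
S(t)\triangleq\sum_{t'<t}\omega(Z(t'),t').
\end{align}
Since $Z(t')$ is determined by earlier slots, $S$ is a random walk with i.i.d.\ Bernoulli$(p)$ steps. Each handover moves the representative back by at most $K$ nodes and increases its index. Hence
\begin{align} \label{eq_Z}
Z(t)\geq S(t)-KN(t),\qquad N(t)\leq t/L.
\end{align}
The following lemma counts the handovers. It is proved in Appendix~\ref{app_hand}.

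\begin{lemma} \label{lem_hand}
For every integer $n\geq1$, we have $\E[N(n)]\leq\kappa\ln n+C$.
\end{lemma}

\begin{lemma} \label{lem_delay}
We have $\E[D_0^2]<\infty$ and $\E[D_0]\leq\frac1p(M+K\kappa\ln M)+C$.
\end{lemma}

\begin{Proof}
Let $n\triangleq\lceil4M/p\rceil$. If $D_0>t\geq n$, then (\ref{eq_Z}) gives $S(t)<M+Kt/L\leq pt/2$. By the Chernoff bound, $\P(D_0>t)\leq e^{-pt/8}$ for $t\geq n$. Thus $\E[D_0^2]<\infty$, and
\begin{align}
\E[N(D_0)]\leq\E[N(n)]+\E[D_0;\,D_0>n]\leq\kappa\ln M+C
\end{align}
by Lemma~\ref{lem_hand}. When the representative arrives at node $M$, it has made $S(D_0)$ forward moves and has been set back by at most $KN(D_0)$ nodes. Wald's identity now gives $p\,\E[D_0]=\E[S(D_0)]\leq M+K\,\E[N(D_0)]$.
\end{Proof}

It remains to show that empty batteries do not matter in the long run. This is done in Appendix~\ref{app_energy}, and yields the main result of this section.

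\begin{theorem} \label{thm_ub}
The policy of Definition~\ref{def_policy} achieves
\begin{align}
\limsup_{T\to\infty}\frac1T\E[A_T]\leq L+\E[D_0]\leq\frac1p\left(M+K\kappa\ln M\right)+C.
\end{align}
\end{theorem}

We note that the harvesting rate enters only through the constant. In particular, the coefficient of $\ln M$ cannot be lowered by giving the nodes more energy, and it does not grow if the sampling period $L$ is fixed at a larger value.

\section{Comparisons}

We first check that the logarithm needs both erasures and interference. If $p=1$, the packets of Definition~\ref{def_policy} stay $L>K$ nodes apart, so $D_0=M$. If the relays are full-duplex, we may discard a packet only when a newer one is at the same node. The representative then never moves back, so $\E[D_0]=M/p$. The argument of Appendix~\ref{app_energy} applies to both cases, and gives an age of at most $M/p+L$.

Next, consider the combined node of \cite{arafa} on $M$ hops, in which a new update is launched only after the previous one is delivered. Suppose that the cycles between consecutive delivered stamps are i.i.d. Let $W$ be the length of a cycle, and let $D\leq W$ be the delay of its update. The renewal-reward theorem gives an age of
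\begin{align}
\E[D]+\frac{\E[W^2]}{2\E[W]}\geq\frac32\E[D]\geq\frac32\left(1+\frac{M-1}{p}\right).
\end{align}
Sending one update at a time costs nothing on two error-free hops, where only one link can be active. On a long line, it is worse than the optimum by a factor of at least $3/2-o(1)$.

Finally, consider a stationary randomized schedule that activates link $m$ with frequency $f_m$. Its slotted age is $\sum_m1/(pf_m)$ by \cite[Theorem~1]{tripathi}. The half-duplex constraints imply $f_m+f_{m+1}\leq1$, so this is at least $4\lfloor M/2\rfloor/p$. For $K=1$, the excess of the age over the mean crossing time $M/p$ is summarized below.

\begin{center}
\begin{tabular}{l|l}
Class of policies & Excess age\\ \hline
Stationary randomized & at least $M/p-O(1)$\\
Combined node, i.i.d.\ cycles & at least $M/(2p)-O(1)$\\
One-update buffers, no overwriting & at least $c\sqrt M$ for large $M$\\
Best causal policy & $(\kappa/p)\ln M+O(1)$
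\end{tabular}
\end{center}

\section{Conclusions and Future Directions}

The minimum AoI of a centrally controlled energy harvesting line with identical erasure links and immediate acknowledgments has been determined up to a constant that does not depend on the number of hops. Interference costs $K\kappa\ln M$ mean hop times. No causal policy can reduce this by more than a constant, and uniform sampling with just-in-time forwarding and discarding attains it.

The additive constant has not been determined, and our estimates are not uniform as $p\to1$, where the logarithm disappears. Describing this transition is a natural next step. Other open directions are unequal links, finite batteries, and general random service times. In the last case, the cost of an overtaking may itself depend on how the two updates are controlled.

\appendix

\subsection{Proof of Lemma~\ref{lem_walk}} \label{app_walk}

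The increments of $x_t$ and $y_t$ have mean zero, variance $2pq$ and covariance $-pq$. Hence $x_ty_t+pq\,t$ is a martingale. Since $x_ty_t\geq0$ up to time $\tau$, we get $pq\,\E[\min\{\tau,t\}]\leq xy$ for every $t$. This proves (\ref{eq_tau}).

To prove (\ref{eq_H}), map $(x,y)$ to the point $z=(x+y/2,\sqrt3y/2)$, with polar coordinates $(r,\theta)$. The quadrant becomes the wedge $0\leq\theta\leq\pi/3$, with $r^2=x^2+xy+y^2$ and $\phi=3\theta/\pi$. The functions $H$ and $\phi$ agree on the sides of the wedge, being $0$ when $y=0$ and $1$ when $x=0$. The steps of $z_t$ have length at most $1$, mean zero, and covariance matrix $\frac32pq$ times the identity. Define
\begin{align}
V\triangleq\frac{\theta(2-\theta)}{r},\qquad\text{so that}\qquad\nabla^2V=\frac{\theta(2-\theta)-2}{r^3}\leq-\frac1{r^3}.
\end{align}
We have $0\leq V\leq Cy/r^2$, since $\sin\theta=\sqrt3y/(2r)$. The function $\phi$ is harmonic. The third derivatives of $\phi$ and $V$ are $O(r^{-3})$ and $O(r^{-4})$, respectively. By Taylor's theorem, there is a constant $r_0$ such that, from every interior lattice point with $r\geq r_0$, the expected one-step change of $\phi$ is at most $Cr^{-3}$ in absolute value, and that of $V$ is at most $-cr^{-3}$.

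Let $\sigma$ be the minimum of $\tau$ and the first time at which $r_t<r_0$. Optional stopping gives $H(z)=\E[H(z_\sigma)]$, and
\begin{align}
\E[V(z_\sigma)]+c\,\E\sum_{t<\sigma}r_t^{-3}\leq V(z),\qquad\big|\phi(z)-\E[\phi(z_\sigma)]\big|\leq C\,\E\sum_{t<\sigma}r_t^{-3}.
\end{align}
At $z_\sigma$ we have $|H-\phi|\leq CV$. Indeed, the left side vanishes on the sides of the wedge, and $V$ is positive at each of the finitely many interior lattice points with $r<r_0$. Combining these facts gives $|H(z)-\phi(z)|\leq CV(z)$, which proves (\ref{eq_H}).

For (\ref{eq_Hn}), we may assume $x\geq2$. Let $\zeta_t\triangleq(2x_t+y_t)-(2x+y)$ and $U_t\triangleq y_t(\zeta_t^2+y_t^2)$. The increments of $\zeta_t$ and $y_t$ have mean zero, are uncorrelated, and are bounded by $2$ and $1$, respectively. Expanding the product shows that, before time $\tau$, the conditional expected increment of $U_t$ is at most $7y_t+5\leq12y_t$.

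Now let $\sigma\leq\tau$ be the first time at which $x_t=\lfloor x/2\rfloor$ or $y_t=0$. The stopped process $y_{\min\{t,\sigma\}}$ is a nonnegative martingale with mean $y$, so
\begin{align}
\E\big[U_{\min\{\sigma,n\}}\big]\leq y^3+12ny.
\end{align}
On the event $\mathcal E\triangleq\{\sigma\leq n,\ x_\sigma=\lfloor x/2\rfloor\}$, we have $y_\sigma-\zeta_\sigma=2(x-x_\sigma)+y\geq x$, and therefore $U_\sigma\geq y_\sigma x^2/2$. By the strong Markov property and (\ref{eq_Hup}),
\begin{align}
H_n(x,y)\leq\E[H(x_\sigma,y_\sigma);\,\mathcal E]\leq\frac Cx\,\E[y_\sigma;\,\mathcal E]\leq\frac{C(y^3+12ny)}{x^3}.
\end{align}
This completes the proof.

\subsection{Proof of Lemma~\ref{lem_couple}} \label{app_couple}

Fix $s$ and measure time from $s$. Put $j_0=0$, $j_1=j$, $j_2=j'$ and $g=j'-j$. We refer to front $s+j_k$ as front $k$, and write $X_k(t)$ for its position.

We first construct three independent walkers. List all transmissions by their start times, breaking ties by node. Assign each transmission that serves at least one of the three fronts to the lowest-numbered front that it serves. The outcome of a transmission is independent of the earlier outcomes in the list, and of the assignments up to and including its own. Hence the outcomes assigned to the three fronts, extended by independent coins if necessary, form three independent i.i.d.\ Bernoulli$(p)$ sequences. For integers $t\geq j_k$, let $Y_k(t)$ be the sum of the first $t-j_k$ terms of the $k$th sequence.

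Let $\mathcal I$ be the event that $I_{s+j_k}(v)\leq\Delta-1$ for $k=0,1,2$. Consider a real time $t$ with $j_k\leq t\leq\min\{t^*,v\}$. Every transmission completed by time $t$ started before $t^*$, so it served at most one of the three fronts. The number of completed transmissions that served front $k$ is at most $\lfloor t\rfloor-j_k$. On $\mathcal I$ it is greater than $t-j_k-\Delta$, since all of $[j_k,t]$ is spent idle, in such transmissions, or in one unfinished transmission. Therefore, on $\mathcal I$,
\begin{align} \label{eq_sandwich}
Y_k(\lfloor t\rfloor)-\Delta<X_k(t)\leq Y_k(\lfloor t\rfloor),\qquad j_k\leq t\leq\min\{t^*,v\}.
\end{align}

Next, for integers $t\geq j'$, define
\begin{align}
x_t\triangleq Y_0(t)-Y_1(t)+\Delta,\qquad y_t\triangleq Y_1(t)-Y_2(t)-\Delta.
\end{align}
This is a gap chain started at time $j'$. Let $\mathcal H$ be the event that it starts with both gaps positive, and that $x_t$ reaches $0$ before $y_t$ does, at a time $\tau\leq v$. We claim that
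\begin{align} \label{eq_incl}
\mathcal I\cap\mathcal H\cap\{Y_0(j)\geq\Delta+K\}\subseteq\mathcal O_s(j,j',v).
\end{align}
Assume the event on the left. Since $t^*\geq j$, (\ref{eq_sandwich}) gives $X_0(j)>K$. If $t^*>\tau$, then (\ref{eq_sandwich}) gives $X_0(\tau)\leq Y_0(\tau)=Y_1(\tau)-\Delta<X_1(\tau)$, which contradicts the order of the fronts. Hence $t^*\leq\tau\leq v$. If $t^*<j'$, then front $2$ has not started. Otherwise $y_{\lfloor t^*\rfloor}>0$, and
\begin{align}
X_1(t^*)>Y_1(\lfloor t^*\rfloor)-\Delta>Y_2(\lfloor t^*\rfloor)\geq X_2(t^*).
\end{align}
In both cases the fronts that meet at $t^*$ are $0$ and $1$ alone. This proves (\ref{eq_incl}).

We now estimate $\P(\mathcal H)$. Write $(x,y)\triangleq(x_{j'},y_{j'})$ and $\delta\triangleq|x-pj|+|y-pg|$. The means of $x$ and $y$ are $pj+\Delta$ and $pg-\Delta$, and their variances are at most $j$. Thus $\E[\delta]\leq2(\Delta+\sqrt j)$, and $\P(\delta>pj/2)\leq C(\Delta+\sqrt j)/j$.

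On the convex set $\{\delta\leq pj/2\}$, we have $pj/2\leq x\leq2j$ and $2x+y\geq pj$. There, the expression (\ref{eq_phi}) has gradient at most $C/j$, and is nonpositive when $y\leq0$. Set $H(x,y)=0$ for $y\leq0$. Since $\phi(pj,pg)=\phi(j,g)$, (\ref{eq_H}) gives on this set
\begin{align}
H(x,y)\geq\phi(j,g)-\frac{C(1+\delta)}{j}.
\end{align}
On the same set, by (\ref{eq_tau}) and Markov's inequality, the conditional probability that both gaps stay positive until time $v$ is at most $2j\max\{y,0\}/(pq(v-j'))$. We have $\E[\max\{y,0\}]\leq g$ and $v-j'\geq v/2$. Therefore
\begin{align}
\P(\mathcal H)\geq\phi(j,g)-C\left(\frac{\Delta+\sqrt j}{j}+\frac{jg}{v}\right).
\end{align}

Finally, $\P(Y_0(j)<\Delta+K)\leq C(\Delta+\sqrt j)/j$. This follows from Chebyshev's inequality if $\Delta+K\leq pj/2$, and is trivial otherwise. Markov's inequality gives
\begin{align}
\P(\mathcal I^c)\leq\frac2\Delta\sum_{k=0}^2\E[I_{s+j_k}(v)].
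\end{align}
Shifting $s$ by $j_k$ changes the average of $\E[I_s(v)]$ over $[0,T]$ by at most $j_kv/T$. The average of the last bound over $[0,T_\nu]$ thus tends to $6w(v)/\Delta$. Combining these estimates with (\ref{eq_incl}) completes the proof.

\subsection{Proof of Lemma~\ref{lem_hand}} \label{app_hand}

For every $k\geq0$, define the path
\begin{align}
\Gamma_k(kL)=0,\qquad\Gamma_k(t+1)=\Gamma_k(t)+\omega(\Gamma_k(t),t).
\end{align}
Packet $k$ follows $\Gamma_k$ until it is discarded, and the path continues afterwards. The paths are ordered, with $\Gamma_k\geq\Gamma_{k+1}$, and two paths that meet stay together.

We first give each handover a label. Let the $i$th handover occur at time $t_i$, and let $k_i$ be the new representative, so that $1\leq k_1<k_2<\cdots$. Its {\it label} $\ell_i$ is the largest $\ell$ with $\ell L\leq t_i$ and $\Gamma_\ell(t_i)=\Gamma_{k_i}(t_i)$. At time $t_i$, packet $k_{i+1}$ either has not been created, or is kept and lies strictly behind packet $k_i$. Hence
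\begin{align}
i\leq k_i\leq\ell_i<k_{i+1},
\end{align}
and the labels are distinct. Let $\mathcal A_{j,n}$ be the event that $j$ labels a handover occurring by time $n$, where $n=\infty$ is allowed. Then $\E[N(n)]=\sum_{j\geq1}\P(\mathcal A_{j,n})$.

Next, we compare $\mathcal A_{j,n}$ with the gap chain. Fix $j>L$, and let $\sigma\triangleq(j+1)L$. Let $R_j\leq j$ be the number of packets among $1,\dots,j$ that have been the representative by time $\sigma$, or are kept at time $\sigma$. If the $i$th handover has label $j$, then $k_1,\dots,k_i$ are all counted in $R_j$, and so $i\leq R_j$. Define
\begin{align}
\mathcal G_j\triangleq\{S(jL)\geq3Kj\},\qquad x_t\triangleq S(t)-\Gamma_j(t)-KR_j,\qquad y_t\triangleq\Gamma_j(t)-\Gamma_{j+1}(t),
\end{align}
for $t\geq\sigma$. The event $\mathcal G_j$ and the variables $R_j,x_\sigma,y_\sigma$ are determined by the slots before $\sigma$. Since $pL\geq4K$, the Chernoff bound gives $\P(\mathcal G_j^c)\leq e^{-j/8}$. The variable $y_\sigma=\Gamma_j(\sigma)$ is binomial with parameters $L$ and $p$. On $\mathcal G_j$, we have $x_\sigma\geq3Kj-L-Kj\geq j$.

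As long as $Z(t)>\Gamma_j(t)>\Gamma_{j+1}(t)$, the increments of $S$, $\Gamma_j$ and $\Gamma_{j+1}$ are three different coins of the current slot. Continue $(x_t,y_t)$ with independent coins from the first time at which these inequalities fail. The result is a gap chain started at time $\sigma$.

Suppose that $\mathcal A_{j,n}\cap\mathcal G_j$ occurs, with $\ell_i=j$. By (\ref{eq_Z}),
\begin{align} \label{eq_ti}
S(t_i)\leq\Gamma_j(t_i)+Ki.
\end{align}
We have $t_i\geq jL$. If $t_i\leq\sigma$, then (\ref{eq_ti}) would give $S(jL)\leq L+Kj<3Kj$. Hence $t_i>\sigma$.

For $\sigma\leq t<t_i$, packet $k_i$ is kept and is newer than the representative, so $Z(t)>\Gamma_{k_i}(t)\geq\Gamma_j(t)$. By the maximality of the label, $\Gamma_j(t)>\Gamma_{j+1}(t)$ for $\sigma\leq t\leq t_i$. The gap chain therefore agrees with $(x_t,y_t)$ through time $t_i$, and its second gap stays positive. By (\ref{eq_ti}) and $i\leq R_j$, we have $x_{t_i}\leq0$. The chain thus closes its first gap before its second, within $n$ steps. With $H_n(x,0)=0$, this shows that
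\begin{align} \label{eq_A}
\P(\mathcal A_{j,n})\leq e^{-j/8}+\E\big[H_n(x_\sigma,y_\sigma);\,\mathcal G_j\big].
\end{align}

We use (\ref{eq_A}) twice. First, the bounds $x_\sigma\geq j$ and $y_\sigma\leq L$, together with (\ref{eq_Hup}) and (\ref{eq_Hn}), give
\begin{align} \label{eq_crude}
\P(\mathcal A_{j,\infty})\leq\frac Cj,\qquad\P(\mathcal A_{j,n})\leq\frac{Cn}{j^3}.
\end{align}
After enlarging $C$, these also hold for $j\leq L$. Handovers up to time $\sigma$ have labels at most $j+1$, so $\E[N(\sigma)]\leq C\ln(j+2)$.

Kept packets occupy distinct nodes. The number of them among $1,\dots,j$ at time $\sigma$ is therefore at most one plus the number of $k\in\{1,\dots,j-1\}$ with $\Gamma_k(\sigma)\neq\Gamma_{k+1}(\sigma)$. The difference $\Gamma_k-\Gamma_{k+1}$ is at most $L$ at time $(k+1)L$. It then moves as a lazy symmetric walk absorbed at $0$. By the reflection principle, it survives for $(j-k)L$ steps with probability at most $C/\sqrt{j-k}$. Summing over $k$ and adding $\E[N(\sigma)]$ gives $\E[R_j]\leq C\sqrt j$. Consequently,
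\begin{align}
\E|x_\sigma-pjL|\leq\E|S(\sigma)-pjL|+L+K\,\E[R_j]\leq C\sqrt j.
\end{align}

We now return to (\ref{eq_A}). On $\mathcal G_j$, both $x_\sigma$ and $pjL$ are at least $j$, so
\begin{align}
\frac{y_\sigma}{x_\sigma}\leq\frac{y_\sigma}{pjL}+\frac{L\,|x_\sigma-pjL|}{j^2}.
\end{align}
Since $\E[y_\sigma]=pL$, (\ref{eq_Hup}) and (\ref{eq_A}) yield
\begin{align} \label{eq_sharp}
\P(\mathcal A_{j,n})\leq\frac{2\kappa}{j}+\frac{C}{j^{3/2}},
\end{align}
which again extends to $j\leq L$ by enlarging $C$. Summing (\ref{eq_sharp}) over $j\leq\sqrt n$, and the second bound of (\ref{eq_crude}) over $j>\sqrt n$, gives $\E[N(n)]\leq\kappa\ln n+C$. This completes the proof.

\subsection{Proof of Theorem~\ref{thm_ub}} \label{app_energy}

Let $Q_m(t)$ be the number of transmissions scheduled at node $m$ at times $0,\dots,t$, including those skipped for lack of energy. Their outcomes, real or simulated, are i.i.d.\ Bernoulli$(p)$. Each success moves a different packet past node $m$, so there are at most $t/L+1\leq p\lambda t/4+1$ successes. If $Q_m(t)>\lambda t/2$, then the first $\lceil\lambda t/2\rceil$ outcomes contain at most this many successes. By the Chernoff bound, this has probability at most $Ce^{-ct}$. The probability that node $m$ harvests fewer than $\lambda t/2$ units by time $t$ is also at most $Ce^{-ct}$.

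Node $m$ can find its battery empty at time $t$ only if $Q_m(t)$ exceeds the energy it has harvested. Hence a shortage occurs somewhere at time $t$ with probability at most $CMe^{-ct}$. Let $J$ be the smallest $k\geq0$ such that no shortage occurs at or after time $kL$. Then $J$ has an exponentially decaying tail.

For $k\geq J$, every representative of packet $k$ is transmitted whenever it is scheduled. The destination therefore holds a stamp of at least $kL$ by time $kL+D_k$. It follows that $F_s\leq L+D_{\lceil s/L\rceil}$ for $s>JL$, and $F_s\leq JL+D_J$ for $s\leq JL$. By (\ref{eq_area}),
\begin{align}
\E[A_T]\leq T\big(L+\E[D_0]\big)+\E\big[JL(JL+D_J)\big].
\end{align}
The last term does not depend on $T$. It is finite, because the Cauchy--Schwarz inequality and Lemma~\ref{lem_delay} give
\begin{align}
\E[JD_J]\leq\sum_{k\geq1}k\sqrt{\E[D_0^2]\,\P(J=k)}<\infty.
\end{align}
Dividing by $T$, letting $T\to\infty$ and applying Lemma~\ref{lem_delay} completes the proof.

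\end{document}
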